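# THE KARCHER EQUATION FOR POSITIVE SEMIDEFINITE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric mean of finitely many positive-definite matrices, or invertible positive operators, is the unique invertible positive solution of the Karcher equation. We remove the invertibility assumption. For any finite family of bounded positive semidefinite operators on a Hilbert space, the geometric mean satisfies the Karcher equation, written with the relative operator entropy, and is its largest solution. We also determine exactly which operator monotone functions can replace the logarithm in this statement. Uniqueness among injective solutions holds within a finite von Neumann algebra when the data have positive Fuglede–Kadison determinants. In general it fails: already for two trace-class or identity inputs, a second solution can lie within a factor $1+\varepsilon$ of the mean.

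**Key words.** geometric mean, Karcher equation, positive semidefinite operators, relative operator entropy

**AMS subject classifications.** 47A64, 47A63, 47A62, 47A07

## 1. Introduction

The geometric mean of positive numbers $a_1,\dots,a_m$, with positive weights $w_j$ of sum one, is the root of $\sum_j w_j\log(a_j/x)=0$. The mean still makes sense when some $a_j$ vanish, and so does the equation once it is multiplied by $x$:

$$\sum_{j=1}^m w_j\,x\log\frac{a_j}{x}=0. \tag{1.1}$$

Here each term is read as $0$ at $x=0$. For all nonnegative data, the geometric mean is the largest root of (1.1).

For positive-definite matrices, Moakher [15, Proposition 3.4] proved that the Riemannian mean is the unique positive-definite solution of what is now called the Karcher equation (see also [3]). In weighted and symmetric form it reads

$$\sum_{j=1}^m w_j\log\big(X^{-1/2}A_jX^{-1/2}\big)=0. \tag{1.2}$$

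Building on the power means of [13], Lawson and Lim [11] proved existence and uniqueness for invertible positive operators on a Hilbert space. Pálfia [16] replaced the logarithm by any normalized operator monotone function. Later work treats unital $C^*$-algebras [10] and probability measures of unbounded support [14, 12]. All these results concern invertible operators. In infinite dimension this excludes every compact operator, and hence all density operators.

Fujii and Seo [6] defined the mean $\Lambda$ of noninvertible operators as the decreasing limit of the means of $A_j+\varepsilon I$. They studied the counterpart of (1.1),

$$\sum_{j=1}^m w_j\,S(X|A_j)=0, \tag{1.3}$$

where $S$ is the relative operator entropy [5], together with a condition on the kernel of $X$. For semidefinite *matrices* they showed that $\Lambda$ is the unique solution of this extended equation; see [18]. Their work is the closest to ours. It raises two questions for general positive operators which, as far as we know, have remained open. Does $\Lambda$ satisfy (1.3)? Is it the only solution with its kernel?

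We answer the first question affirmatively, with no assumption on the bounded positive operators $A_j$: the mean is the largest solution of (1.3) (Theorem 3.5). For a normalized operator monotone function $g$ in place of the logarithm, and $m\ge2$, the same statement holds for all data if and only if $g(x)=o(x)$ at infinity or $g(0+)>-\infty$.

Two natural approaches are unavailable. Limits of solutions need not be solutions (Remark 3.7), and one cannot restrict to a common range as for matrices (Remark 3.8). We show instead that any defect in (1.3) would allow a rank-one enlargement of $\Lambda$. This strategy is modeled on Perron's method and on the principle that the maximal solution of a Riccati inequality solves the Riccati equation [19].

The answer to the second question is negative. For $m=2$ and every $\varepsilon>0$, there are data admitting a solution $X\ne\Lambda$ with $X\le\Lambda\le(1+\varepsilon)X$ (Theorem 3.10). Thus neither the kernel of $X$ nor the range of $X^{1/2}$ can replace maximality in the characterization.

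Section 2 sets up the entropy of a singular pair. Section 3 proves the characterization and then treats uniqueness, first in finite von Neumann algebras and then in general.

## 2. Preliminaries

Let $\mathcal H$ be a complex Hilbert space, with inner product linear in the first variable. Let $\mathcal P_0$ be the cone of bounded positive semidefinite operators on $\mathcal H$. We write $A[v]=\langle Av,v\rangle$ and $(\eta\otimes\eta)v=\langle v,\eta\rangle\eta$.

For a self-adjoint operator $T\ge0$ with spectral measure $E$, and an extended real Borel function $\varphi$, we put $\varphi(T)[u]=\int\varphi\,d\langle Eu,u\rangle$ whenever the integral is defined. If $\varphi\ge0$, this is lower semicontinuous in $u$, and it is a closed quadratic form on the subspace where it is finite.

### 2.1. Operator monotone functions

Throughout, $g$ is operator monotone on $(0,\infty)$ and normalized by $g(1)=0$, $g'(1)=1$. We put $g(0)=g(0+)$. Löwner's representation is

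$$g(x)=\beta(x-1)+\int_{[0,\infty)}\Big(\frac1{1+r}-\frac1{x+r}\Big)d\rho(r),\qquad \beta+\int\frac{d\rho(r)}{(1+r)^2}=1,$$

where $\rho$ is a positive measure and $\beta=\lim_{x\to\infty}g(x)/x\ge0$. Splitting the integral at $r=1$ gives $g(x)=\beta x+g_+(x)-g_-(x)-\kappa$, where $\kappa\in\mathbb R$ and

$$g_+(x)=\int_{(1,\infty)}\Big(\frac1r-\frac1{x+r}\Big)d\rho(r),\qquad g_-(x)=\int_{[0,1]}\frac{d\rho(r)}{x+r}.$$

Both functions are nonnegative, $g_+(x)\le Cx$, and $g_-$ is bounded on $[1,\infty)$. For $g=\log$, the measure $\rho$ is Lebesgue measure, $\beta=\kappa=0$, and $g_\pm(x)=\log(1+x^{\pm1})$.

### 2.2. The quotient of two positive operators

The following substitute for $X^{-1/2}AX^{-1/2}$ is a version of the construction of Pusz and Woronowicz [17].

**Lemma 2.1.** *Let $X,A\in\mathcal P_0$ and $\mathcal K=\overline{\operatorname{ran}}\,X$. There is a unique self-adjoint operator $T\ge0$ in $\mathcal K$ such that*

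$$(T+r)^{-1}[\eta]=\sup_{y\in\mathcal H}\big\{2\operatorname{Re}\langle\eta,X^{1/2}y\rangle-(A+rX)[y]\big\}\qquad(\eta\in\mathcal K,\ r\ge0), \tag{2.1}$$

*with the convention $1/0=\infty$. Moreover, $T[X^{1/2}v]\le A[v]$ for all $v\in\mathcal H$.*

*Proof.* Put $B=X+A$. The rule $VB^{1/2}y=X^{1/2}y$ defines a contraction $V:\overline{\operatorname{ran}}\,B\to\mathcal K$ with dense range. Thus $J=VV^*$ is injective, and we set $T=J^{-1}-I$.

With $z=B^{1/2}y$ we have $(A+rX)[y]=(I-(1-r)V^*V)[z]$. For $r>0$ the supremum in (2.1) therefore equals

$$(I-(1-r)V^*V)^{-1}[V^*\eta]=J(I-(1-r)J)^{-1}[\eta]=(T+r)^{-1}[\eta].$$

This also proves uniqueness. Both sides of (2.1) increase to their values at $r=0$ as $r\downarrow0$. Finally, the polar decomposition of $V$ gives $J^{-1}[Vz]\le\|z\|^2$. Taking $z=B^{1/2}v$ proves the last assertion. ∎

We write $T=A/X$. Formula (2.1) shows that $A/(cX)=T/c$ for $c>0$. It also shows that $(X^{1/2}CX^{1/2})/X=C$ for bounded $C\ge0$ on $\mathcal K$, and that $I/X=X^{-1}$ for injective $X$.

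### 2.3. Relative operator entropy

For $X,A\in\mathcal P_0$ and $r\ge0$ define

$$Q_r(X,A)[v]=\sup_{y\in\mathcal H}\big\{2\operatorname{Re}\langle Xv,y\rangle-(A+rX)[y]\big\}, \tag{2.2}$$

$$S_g(X|A)[v]=\beta(A-X)[v]+\int\Big(\frac{X[v]}{1+r}-Q_r(X,A)[v]\Big)d\rho(r). \tag{2.3}$$

The choice $y=v/(1+r)$ bounds the integrand above by $(A-X)[v]/(1+r)^2$. Hence (2.3) is well defined in $[-\infty,\infty)$. With $T=A/X$ and $u=X^{1/2}v$, Lemma 2.1 and Fubini's theorem give

$$S_g(X|A)[v]=g(T)[u]+\beta\big(A[v]-T[u]\big). \tag{2.4}$$

For invertible $X$ this is the form of $X^{1/2}g(X^{-1/2}AX^{-1/2})X^{1/2}$. Such extended perspectives are studied systematically in [8]. We need only the following facts.

**Lemma 2.2.**

(a) *$S_g(X|A)\le A-X$, and $S_g(X|A)$ is increasing in $A$.*

(b) *If $X_k\to X$ and $A_k\to A$ weakly in $\mathcal P_0$, then $\limsup_k S_g(X_k|A_k)[v]\le S_g(X|A)[v]$.*

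(c) *$S_g(X|A)=P_+(X,A)-P_-(X,A)-\kappa X$, where*

$$P_+(X,A)[v]=\beta A[v]+g_+(T)[u],\qquad P_-(X,A)[v]=g_-(T)[u]=\int_{[0,1]}Q_r(X,A)[v]\,d\rho(r).$$

*The form $P_+$ is finite and increasing in $X$.*

*Proof.* Part (a) follows from the bound on the integrand and from (2.2). The integrand is an infimum of weakly continuous functions of $(X,A)$, so the same bound and Fatou's lemma give (b).

The decomposition in (c) is (2.4), and $P_+$ is finite because $g_+(x)\le Cx$. Also $P_+=\beta A+\int_{(1,\infty)}(X/r-Q_r)\,d\rho$, and for $r>0$,

$$\frac{X[v]}r-Q_r(X,A)[v]=\inf_y\Big\{\frac{X[v-ry]}r+A[y]\Big\}. \tag{2.5}$$

This is the variational formula for a parallel sum [2]. It is nonnegative and increasing in $X$. ∎

We write $S=S_{\log}$. If $A$ is invertible, then $Q_r=X(A+rX)^{-1}X$, and integration gives $S(X|A)=-A^{1/2}(Y\log Y)A^{1/2}$ with $Y=A^{-1/2}XA^{-1/2}$. For general $A$, parts (a) and (b) give $S(X|A+\varepsilon I)\downarrow S(X|A)$. Thus $S$ is the relative operator entropy of [5, 6] whenever it is finite.

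## 3. Means of positive semidefinite operators

Fix $A_1,\dots,A_m\in\mathcal P_0$ and positive weights $w_j$ of sum one. Put

$$F(X)=\sum_{j=1}^m w_jS_g(X|A_j).$$

**Definition 3.1.** *An operator $X\in\mathcal P_0$ is a subsolution if $F(X)[v]\ge0$ for all $v$. It is a solution if $F(X)[v]=0$ for all $v$.*

For a subsolution, Lemma 2.2(a) bounds each $S_g(X|A_j)[v]$ above, and therefore also below, by a multiple of $\|v\|^2$. By (2.4), each term is then the form of a bounded self-adjoint operator. So $F(X)=0$ is an identity between bounded operators.

We use the following result of Lawson and Lim [11] for $g=\log$ and of Pálfia [16, Theorem 1.1] for general $g$: *if all $A_j$ are invertible, there is exactly one invertible solution.* For $\varepsilon>0$, let $\Lambda_\varepsilon$ be this solution for the data $A_j+\varepsilon I$.

The next two statements are preparatory. They are semidefinite versions of Yamazaki's inequality [20] and of the limit construction in [6].

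**Lemma 3.2.** *Let $X$ be a solution such that every $T_j=A_j/X$ is bounded and boundedly invertible. If $Z$ is a subsolution dominated by a multiple of $X$, then $Z\le X$.*

*Proof.* Write $Z=X^{1/2}YX^{1/2}$ with $Y\ge0$ bounded on $\overline{\operatorname{ran}}\,X$, and suppose that $c=\|Y\|>1$. Choose unit vectors $u_k=X^{1/2}v_k$ with $\|Yu_k-cu_k\|\to0$. Since $Z\le cX$, formulas (2.1) and (2.2) give

$$Q_r(Z,A_j)[v_k]\ge(T_j+rc)^{-1}[Yu_k],\qquad Q_r(cX,A_j)[v_k]=(T_j+rc)^{-1}[cu_k].$$

These resolvents are bounded uniformly in $r\ge0$. Hence $P_-(Z,A_j)[v_k]\ge P_-(cX,A_j)[v_k]-o(1)$. We also have $Z[v_k]=cX[v_k]+o(1)$, so Lemma 2.2(c) yields

$$0\le F(Z)[v_k]\le F(cX)[v_k]+o(1).$$

As $g$ is strictly increasing, there is $\gamma>0$ with $g(T_j/c)\le g(T_j)-\gamma I$ for all $j$. The last term in (2.4) is nonnegative, so $F(cX)[v_k]\le cF(X)[v_k]-c\gamma=-c\gamma$. This is a contradiction. ∎

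**Proposition 3.3.** *As $\varepsilon\downarrow0$, the operators $\Lambda_\varepsilon$ decrease strongly to an operator $\Lambda\in\mathcal P_0$, which is the largest subsolution.*

*Proof.* A subsolution remains one when the data increase. Lemma 3.2, applied to the data $A_j+\varepsilon I$, therefore shows that $\Lambda_\varepsilon$ dominates $\Lambda_{\varepsilon'}$ for $\varepsilon'<\varepsilon$. It also shows that $\Lambda_\varepsilon$ dominates every subsolution for the data $A_j$. The limit $\Lambda$ is a subsolution by Lemma 2.2(b). ∎

We call $\Lambda$ the *$g$-mean* of the data, and the *geometric mean* when $g=\log$. For invertible data it is the invertible solution, by Lemma 3.2.

### 3.1. Characterization of the mean

Suppose that $\beta=0$, and let $X$ be a subsolution. Put $\mathcal D=\operatorname{ran}X^{1/2}$, $\mathcal K=\overline{\mathcal D}$, $T_j=A_j/X$, and

$$p_\pm[u]=\sum_j w_j\,g_\pm(T_j)[u]\qquad(u\in\mathcal K).$$

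Both forms are closed, and both are finite on $\mathcal D$. On $\mathcal D$ we have the nonnegative quadratic form

$$q[u]=p_+[u]-p_-[u]-\kappa\|u\|^2=F(X)[v],\qquad u=X^{1/2}v.$$

Let $\lambda=1+|\kappa|$. The space $\mathcal V=\{u\in\mathcal K:p_-[u]<\infty\}$ is a Hilbert space with inner product

$$(u,u')_*=p_-(u,u')+\lambda\langle u,u'\rangle.$$

**Lemma 3.4.** *In this setting, suppose that $\eta\in\mathcal V$ satisfies*

$$|(u,\eta)_*|^2\le q[u]\qquad\text{for all }u\in\mathcal D. \tag{3.1}$$

*Then $X'=X+\delta\,(X^{1/2}\eta)\otimes(X^{1/2}\eta)$ is a subsolution for all sufficiently small $\delta>0$.*

*Proof.* Fix $v$, and put $u=X^{1/2}v$, $\ell=\langle u,\eta\rangle$, and $\xi=(u,\eta)_*$. Then

$$X'v=X^{1/2}(u+\delta\ell\eta),\qquad X'[v]=\|u\|^2+\delta|\ell|^2.$$

Since $X'\ge X$, formulas (2.1) and (2.2) give

$$Q_r(X',A_j)[v]\le(T_j+r)^{-1}[u+\delta\ell\eta].$$

Integrate over $r\in[0,1]$ and sum over $j$. As $p_-(u,\eta)=\xi-\lambda\ell$, we obtain

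$$\sum_j w_jP_-(X',A_j)[v]\le p_-[u+\delta\ell\eta]=p_-[u]+2\delta\operatorname{Re}(\bar\ell\xi)-2\delta\lambda|\ell|^2+\delta^2p_-[\eta]\,|\ell|^2.$$

Monotonicity of $P_+$ gives $\sum_jw_jP_+(X',A_j)[v]\ge p_+[u]$. Using (3.1), we conclude that

$$\begin{aligned}F(X')[v]&\ge q[u]-2\delta\operatorname{Re}(\bar\ell\xi)+\delta\big(2\lambda-\kappa-\delta p_-[\eta]\big)|\ell|^2\\&\ge|\xi-\delta\ell|^2+\delta\big(2\lambda-\kappa-\delta-\delta p_-[\eta]\big)|\ell|^2.\end{aligned}$$

This is nonnegative for every $v$ once $\delta(1+p_-[\eta])\le2\lambda-\kappa$. ∎

We can now prove the main result.

**Theorem 3.5.** *Let $\Lambda$ be the $g$-mean of arbitrary $A_1,\dots,A_m\in\mathcal P_0$.*

(i) *Suppose that $\beta=0$ or $g(0+)>-\infty$; in particular, $g$ may be the logarithm. Then each $S_g(\Lambda|A_j)$ is bounded and*

$$\sum_{j=1}^m w_jS_g(\Lambda|A_j)=0.$$

*Every solution, and indeed every subsolution, $X$ satisfies $X\le\Lambda$.*

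(ii) *Suppose that $\beta=0$, and let $T_j=A_j/\Lambda$. Then the operators $g(T_j)$ are self-adjoint in $\overline{\operatorname{ran}}\,\Lambda$, and*

$$\sum_{j=1}^m w_j\,g(T_j)[u]=0\qquad\text{for all }u\in\bigcap_j\operatorname{dom}|g(T_j)|^{1/2}.$$

(iii) *If $\beta>0$, $g(0+)=-\infty$, and $m\ge2$, then there are scalar data for which no solution exists.*

For $g=\log$, part (ii) is equation (1.2) itself, with possibly unbounded logarithms, on their whole common form domain.

*Proof.* The maximality and boundedness assertions were proved above.

Assume first that $\beta=0$, and use the notation of Lemma 3.4 with $X=\Lambda$. The operator $\Lambda$ is the largest subsolution, and $\Lambda^{1/2}$ is injective on $\mathcal K$. Hence

$$\text{the only }\eta\in\mathcal V\text{ satisfying (3.1) is }\eta=0. \tag{3.2}$$

Suppose that $q[u_0]>0$ for some $u_0\in\mathcal D$. Define a seminorm on $\mathcal V$ by

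$$s(u)=\inf_{u'\in\mathcal D}\big\{q[u']^{1/2}+\|u-u'\|_*\big\}.$$

Then $s\le\|\cdot\|_*$ on $\mathcal V$, and $s\le q^{1/2}$ on $\mathcal D$.

We claim that $s(u_0)>0$. Otherwise there are $u_k\in\mathcal D$ with $u_k\to u_0$ in $\mathcal V$ and $q[u_k]\to0$. Then $u_k\to u_0$ in $\mathcal K$ and $p_-[u_k]\to p_-[u_0]$. Lower semicontinuity of $p_+$ gives $q[u_0]\le\liminf q[u_k]=0$, contrary to the choice of $u_0$.

The Hahn–Banach and Riesz theorems now give $\eta\in\mathcal V$ with $|(u,\eta)_*|\le s(u)$ for all $u\in\mathcal V$ and $(u_0,\eta)_*=s(u_0)>0$. This contradicts (3.2). Thus $q=0$, which is (i) for $\beta=0$.

We turn to (ii). Any $\eta$ orthogonal to $\mathcal D$ in $\mathcal V$ satisfies (3.1), so $\mathcal D$ is dense in $\mathcal V$ by (3.2). On $\mathcal D$ we have

$$p_+[u]=p_-[u]+\kappa\|u\|^2\le\|u\|_*^2.$$

Since $p_+$ is closed, it is finite on $\mathcal V$, and the equality extends to $\mathcal V$. If $g(0+)=-\infty$, finiteness of $p_-$ on the dense subspace $\mathcal D$ forces each $T_j$ to be injective. Thus $g(T_j)$ is self-adjoint in all cases. The function $|g|-g_+-g_-$ is bounded on $(0,\infty)$, so the common form domain in (ii) is $\{p_++p_-<\infty\}=\mathcal V$. This proves (ii).

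Next assume that $c=-g(0+)<\infty$. Then $\rho(\{0\})=0$, $c>0$, and

$$S_g(X|A)+cX=\beta A+\int_{(0,\infty)}\big(X/r-Q_r(X,A)\big)\,d\rho(r).$$

By (2.5) and Lemma 2.2(a), $\Phi(X)=X+F(X)/c$ is an order-preserving map of $\mathcal P_0$ into itself. From $\Lambda\le\Phi(\Lambda)$ we get $\Phi(\Lambda)\le\Phi(\Phi(\Lambda))$. So $\Phi(\Lambda)$ is a subsolution, and maximality gives $\Phi(\Lambda)=\Lambda$. This completes (i).

For (iii), take $A_1=0$ and $A_2=\dots=A_m=1$. Then $F(X)=-\infty$ for $X>0$, whereas $F(0)=\beta(1-w_1)>0$. ∎

**Corollary 3.6.** *Under the hypothesis of Theorem 3.5(i), $S_g(\Lambda_\varepsilon|A_j+\varepsilon I)\to S_g(\Lambda|A_j)$ weakly as $\varepsilon\downarrow0$, for each $j$.*

*Proof.* Evaluate the $m$ differences at a vector $v$. Each has nonpositive upper limit by Lemma 2.2(b), and their weighted sum is zero by Theorem 3.5. Hence each tends to zero. ∎

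From now on $g=\log$. The next two remarks use three equal weights.

*Remark 3.7.* The equation is not preserved by norm limits, even for $2\times2$ matrices. Let $z_\pm=(1,\pm t)$, and put

$$L_1=-z_+\otimes z_+,\quad L_2=-z_-\otimes z_-,\quad L_3=\operatorname{diag}(2,2t^2),\quad X_t=\operatorname{diag}(1,e^{-2t^2}).$$

Since $\sum_jL_j=0$, the matrix $X_t$ is the geometric mean of the matrices $X_t^{1/2}e^{L_j}X_t^{1/2}$. As $t\to\infty$, the mean and the first two data tend to $X=\operatorname{diag}(1,0)$, while the third tends to $\operatorname{diag}(e^2,1)$. For the limiting data, $F(X)=\operatorname{diag}(2/3,0)\ne0$.

*Remark 3.8.* The mean can be injective even when $\bigcap_j\operatorname{ran}A_j^{1/2}=\{0\}$. On $L^2(\mathbb R)$ let $D=-i\,d/dx$ and $H=x^2+D^2$, and take

$$A_1=e^{-H}e^{-2x^2}e^{-H},\qquad A_2=e^{-H}e^{-2D^2}e^{-H},\qquad A_3=I.$$

For $X=e^{-2H}$ the logarithms of the quotients are $-2x^2$, $-2D^2$, and $2H$. So $X$ is a solution, and $\Lambda\ge X$ is injective. On the other hand, a vector in $\operatorname{ran}A_1^{1/2}\cap\operatorname{ran}A_2^{1/2}$ has the form $e^{-H}f$ with $e^{x^2}f$ and $e^{\xi^2}\hat f$ in $L^2$. Then $\iint|f(x)\hat f(\xi)|e^{|x\xi|}\,dx\,d\xi<\infty$, which forces $f=0$ by Beurling's theorem [9].

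### 3.2. Uniqueness in finite von Neumann algebras

Let $\mathcal M$ be a von Neumann algebra on $\mathcal H$ with a faithful normal tracial state $\tau$. The Fuglede–Kadison determinant $\Delta(Y)=\exp\tau(\log|Y|)\in[0,\infty)$ is multiplicative on $\mathcal M$ [4]. A positive element with $\Delta>0$ is injective but need not be invertible.

**Proposition 3.9.** *Let $A_j\in\mathcal M$ be positive with $\Delta(A_j)>0$. Then the geometric mean $\Lambda$ is the only injective solution of (1.3) in $\mathcal M$, and $\Delta(\Lambda)=d:=\prod_j\Delta(A_j)^{w_j}$.*

*Proof.* Let $X\in\mathcal M$ be an injective solution. The operators $B_j,V_j,J_j$ from the proof of Lemma 2.1 belong to $\mathcal M$, and

$$X=B_j^{1/2}V_j^*V_jB_j^{1/2},\qquad A_j=B_j^{1/2}(I-V_j^*V_j)B_j^{1/2}.$$

The operators $V_j^*V_j$ and $J_j=V_jV_j^*$ have the same spectral distribution under $\tau$. Hence

$$\Delta(X)=\Delta(B_j)\Delta(J_j),\qquad \Delta(A_j)=\Delta(B_j)\Delta(I-J_j). \tag{3.3}$$

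Equation (1.3) says that the nonnegative forms $\sum_jw_j(-\log J_j)$ and $\sum_jw_j(-\log(I-J_j))$ are finite and equal on $\operatorname{ran}X^{1/2}$. Let $e_k$ be the spectral projection of $X$ for $[1/k,\infty)$. Its range lies in $\operatorname{ran}X^{1/2}$. The compressions of both forms by $e_k$ are therefore bounded increasing limits of elements of $\mathcal M$, obtained by truncating the logarithms, and they have equal traces. Letting $e_k\uparrow I$ and using normality and the trace property, we get

$$\sum_jw_j\log\Delta(J_j)=\sum_jw_j\log\Delta(I-J_j).$$

Together with (3.3), this gives $\Delta(X)=d$.

By uniqueness, $\Lambda_\varepsilon$ commutes with the unitaries of $\mathcal M'$. So $\Lambda_\varepsilon$ and $\Lambda$ lie in $\mathcal M$. The identity just proved, applied to the data $A_j+\varepsilon I$, gives $\Delta(\Lambda_\varepsilon)\ge d$. For $\delta>0$ it follows that

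$$\tau\log(\Lambda+\delta I)=\lim_{\varepsilon\downarrow0}\tau\log(\Lambda_\varepsilon+\delta I)\ge\log d.$$

Thus $\Delta(\Lambda)>0$ and $\Lambda$ is injective. It is a solution by Theorem 3.5, so $\Delta(\Lambda)=d$.

Any injective solution $X\in\mathcal M$ satisfies $X\le\Lambda$, so $X=\Lambda^{1/2}Y\Lambda^{1/2}$ with $Y\in\mathcal M$ and $0\le Y\le I$. Then $\Delta(Y)=1$, and faithfulness of $\tau$ gives $Y=I$. ∎

### 3.3. Failure of uniqueness in general

For matrices, the quotients attached to a solution of (1.3) are injective and hence invertible. Lemma 3.2 then shows that two solutions with the same kernel coincide. In infinite dimension this fails even for the pair $(A,I)$ with equal weights, whose geometric mean is $A^{1/2}$.

**Theorem 3.10.** *For every $\varepsilon>0$ there are injective positive trace-class operators $A$ and $X$ on $\ell^2$ such that*

$$S(X|A)+S(X|I)=0,\qquad X\ne A^{1/2},\qquad X\le A^{1/2}\le(1+\varepsilon)X.$$

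The construction uses two self-adjoint operators whose forms agree on a dense subspace, as in Kreĭn's extension theory [1]. They are compared through a triangular factorization of Gohberg–Kreĭn type [7].

*Proof.* Fix $0<\delta<1/150$. Let $N=\operatorname{diag}(1,2,3,\dots)$, let $h_n=1+\frac12+\dots+\frac1n$, and put $a_n=(\delta/h_n)^{1/2}$ and $\eta=(a_n/n)_{n\ge1}$. Define

$$G=(N^{-1}+\eta\otimes\eta)^{-1},\qquad X=e^{-N},\qquad A=X^{1/2}e^{-G}X^{1/2}.$$

Both $A$ and $X$ are injective and of trace class. Since $G\ne N$, we have $A\ne X^2$.

*Step 1: $X$ is a solution.* We have $\sum_n n\eta_n^2=\delta\sum_n1/(nh_n)=\infty$. So the functional $y\mapsto\langle y,\eta\rangle$ is unbounded for the norm $N^{-1}[y]^{1/2}$, and its kernel is dense for that norm. Whenever $N[u]<\infty$, it follows that

$$G[u]=\sup_y\big\{2\operatorname{Re}\langle u,y\rangle-N^{-1}[y]-|\langle y,\eta\rangle|^2\big\}=N[u].$$

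This applies to every $u=X^{1/2}v$. Since $A/X=e^{-G}$ and $I/X=e^N$, formula (2.4) gives

$$S(X|A)[v]+S(X|I)[v]=-G[u]+N[u]=0.$$

By Theorem 3.5, $X\le A^{1/2}$.

*Step 2: the eigenvalues of $G$.* The operator $G^{-1}$ is compact and injective, so $G$ has an orthonormal basis of eigenvectors. No eigenvalue is an integer, because all $\eta_n$ are nonzero. Solving $G^{-1}u=u/\mu$ coordinatewise shows that the eigenvalues are the positive roots of

$$\sum_n\frac{a_n^2\,\mu}{n(n-\mu)}=1, \tag{3.4}$$

with eigenvectors proportional to $(a_n/(n-\mu))_n$.

The left side of (3.4) increases from $0$ to $\infty$ on $(0,1)$, and from $-\infty$ to $\infty$ on $(k-1,k)$ for $k\ge2$. So each interval $(k-1,k)$ contains exactly one root $\mu_k=k-\alpha_k$. Discarding the negative terms and using that $a_n$ decreases, we find

$$1\le\frac{a_k^2}{\alpha_k}+a_k^2\sum_{n>k}\frac{k}{n(n-k)}=\frac{a_k^2}{\alpha_k}+a_k^2h_k=\frac{a_k^2}{\alpha_k}+\delta.$$

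Hence $\alpha_k\le2a_k^2\le2\delta$.

*Step 3: the eigenvectors of $G$.* Let $U$ be the unitary matrix whose $k$th column is the unit eigenvector for $\mu_k$ with $U_{kk}>0$. For $n\ne k$,

$$|U_{nk}|=U_{kk}\frac{a_n\alpha_k}{a_k|n-\mu_k|}\le\frac{4a_na_k}{|n-k|}.$$

Consequently $0\le1-U_{kk}\le\sum_{n\ne k}|U_{nk}|^2\le16\pi^2\delta^2/3\le14\delta$.

Splitting the sum into the ranges $k\le n/2$, $n/2<k\le2n$, and $k>2n$ gives

$$\sum_{k\ne n}\frac{1}{\sqrt k\,|n-k|}\le\frac{3+3h_n+3}{\sqrt n}\le\frac{9h_n}{\sqrt n}.$$

Consider the symmetric matrix with zero diagonal and off-diagonal entries $a_na_k/|n-k|$. The Schur test with weights $1/(a_n\sqrt n)$ bounds its norm by $9\delta$. Write $\|M\|_{\rm abs}$ for the operator norm of the matrix $(|M_{nk}|)$. We have shown that $E=U-I$ satisfies

$$\|E\|_{\rm abs}\le50\delta<\tfrac13.$$

*Step 4: triangular factorization.* The matrices with $\|M\|_{\rm abs}<\infty$ form a Banach algebra. The projection $\Pi$ onto its strictly lower triangular matrices is contractive. By the contraction principle, the equation $W=-\Pi(E+WE)$ has a solution with

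$$\|W\|_{\rm abs}\le\frac{50\delta}{1-50\delta}<\frac12.$$

Then $R=(I+W)U$ satisfies $\Pi(R)=0$, so it is upper triangular. With $L=(I+W)^{-1}$ we have $U=LR$. The numbers $\|R\|_{\rm abs}$, $\|I+W\|_{\rm abs}$, and $\|L\|$ are all at most $1+O(\delta)$.

*Step 5: the upper bound.* We have $RX^{1/2}=X^{1/2}\widetilde R$, where $\widetilde R_{nk}=e^{(n-k)/2}R_{nk}$. Since $R$ is upper triangular, $\|\widetilde R\|\le\|R\|_{\rm abs}$. Likewise, lower triangularity gives $X^{1/2}(I+W)=\widetilde WX^{1/2}$ with $\|\widetilde W\|\le\|I+W\|_{\rm abs}$, and so $X^{1/2}=\widetilde WX^{1/2}L$. Therefore

$$RXR^*\le\|R\|_{\rm abs}^2\,X,\qquad X\le\|I+W\|_{\rm abs}^2\,L^*XL.$$

Put $Z=LL^*$ and $c=e^{\delta}\|R\|_{\rm abs}\|I+W\|_{\rm abs}$. By Step 2,

$$e^{-G}\le e^{2\delta}UXU^*=e^{2\delta}LRXR^*L^*\le c^2ZXZ.$$

Thus $A\le c^2(X^{1/2}ZX^{1/2})^2$. Operator monotonicity of the square root gives

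$$A^{1/2}\le c\,X^{1/2}ZX^{1/2}\le c\|L\|^2X.$$

Since $c\|L\|^2\le1+O(\delta)$, a sufficiently small $\delta$ completes the proof. ∎

## 4. Conclusion

The equation obtained in [15] for positive-definite matrices holds, in its entropy form, for every finite family of bounded positive operators. In this generality the geometric mean is its largest solution. The same is true for a normalized operator monotone function unless it both grows linearly at infinity and is unbounded at the origin.

A finite trace and positive determinants restore uniqueness among injective solutions in the algebra. Without such assumptions, distinct solutions can be comparable with a constant arbitrarily close to one. We have not described the full set of solutions in that case.

## References

[1] A. Alonso and B. Simon, *The Birman–Kreĭn–Vishik theory of self-adjoint extensions of semibounded operators*, J. Operator Theory, 4 (1980), pp. 251–270.

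[2] W. N. Anderson, Jr., and G. E. Trapp, *Shorted operators. II*, SIAM J. Appl. Math., 28 (1975), pp. 60–71.

[3] R. Bhatia and J. Holbrook, *Riemannian geometry and matrix geometric means*, Linear Algebra Appl., 413 (2006), pp. 594–618.

[4] B. Fuglede and R. V. Kadison, *Determinant theory in finite factors*, Ann. of Math., 55 (1952), pp. 520–530. For general finite algebras, see U. Haagerup and H. Schultz, Math. Scand., 100 (2007), pp. 209–263.

[5] J. I. Fujii and E. Kamei, *Relative operator entropy in noncommutative information theory*, Math. Japon., 34 (1989), pp. 341–348.

[6] J. I. Fujii and Y. Seo, *The relative operator entropy and the Karcher mean*, Linear Algebra Appl., 542 (2018), pp. 4–34. See also RIMS Kôkyûroku, no. 1996.

[7] I. C. Gohberg and M. G. Kreĭn, *Theory and Applications of Volterra Operators in Hilbert Space*, AMS, Providence, RI, 1970.

[8] F. Hiai, Y. Ueda, and S. Wada, *Pusz–Woronowicz functional calculus and extended operator convex perspectives*, arXiv:2105.09549.

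[9] L. Hörmander, *A uniqueness theorem of Beurling for Fourier transform pairs*, Ark. Mat., 29 (1991), pp. 237–240.

[10] J. Lawson, *Existence and uniqueness of the Karcher mean on unital $C^*$-algebras*, arXiv:1901.09776.

[11] J. Lawson and Y. Lim, *Karcher means and Karcher equations of positive definite operators*, Trans. Amer. Math. Soc. Ser. B, 1 (2014), pp. 1–22.

[12] Z. Léka and M. Pálfia, *Strong law of large numbers for generalized operator means II*, arXiv:2608.30554.

[13] Y. Lim and M. Pálfia, *Matrix power means and the Karcher mean*, J. Funct. Anal., 262 (2012), pp. 1498–1514.

[14] Y. Lim and M. Pálfia, *Existence and uniqueness of the $L^1$-Karcher mean*, arXiv:1703.04292.

[15] M. Moakher, *A differential geometric approach to the geometric mean of symmetric positive-definite matrices*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 735–747.

[16] M. Pálfia, *Operator means of probability measures and generalized Karcher equations*, Adv. Math., 289 (2016), pp. 951–1007; arXiv:1601.06777.

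[17] W. Pusz and S. L. Woronowicz, *Functional calculus for sesquilinear forms and the purification map*, Rep. Math. Phys., 8 (1975), pp. 159–170.

[18] Y. Seo and J. I. Fujii, *Tsallis relative operator entropy of negative order*, RIMS Kôkyûroku, no. 2073 (in Japanese).

[19] J. C. Willems, *Least squares stationary optimal control and the algebraic Riccati equation*, IEEE Trans. Automat. Control, 16 (1971), pp. 621–634.

[20] T. Yamazaki, *The Riemannian mean and matrix inequalities related to the Ando–Hiai inequality and chaotic order*, Oper. Matrices, 6 (2012), pp. 577–588.
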